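\documentclass[11pt,a4paper]{article}
\usepackage[margin=30truemm]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amsthm,amssymb}
\usepackage[section]{algorithm}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\supp}{\operatorname{supp}}
\newcommand{\zeros}{\mathbf{0}}
\newcommand{\xv}{\boldsymbol{x}}
\newcommand{\yv}{\boldsymbol{y}}
\newcommand{\zv}{\boldsymbol{z}}
\newcommand{\sv}{\boldsymbol{s}}
\newcommand{\ov}{\boldsymbol{o}}
\newcommand{\dv}{\boldsymbol{d}}
\newcommand{\Il}{\mathcal{I}}
\newcommand{\Fl}{\mathcal{F}}
\newcommand{\Bl}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\EO}{\mathrm{EO}}
\newcommand{\MO}{\mathrm{MO}}
\DeclareMathOperator*{\maximize}{maximize}

\begin{document}

\title{On maximizing a monotone $k$-submodular function\\ subject to a delta-matroid or multimatroid constraint}
\author{Claude}
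\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Sakaue showed that the classical greedy ratio $1/2$ for a monotone submodular function and a matroid persists when the function is replaced by a $k$-submodular one. Matroids also have a $k$-label counterpart, Bouchet's $k$-matroids, which for $k=2$ are the delta-matroids. We ask whether the ratio $1/2$ persists when the constraint is generalized along with the function. The usual greedy algorithm then achieves only $1/3$.

We answer the question affirmatively for delta-matroids. Our algorithm repeatedly takes the element whose two marginal gains have the largest Euclidean norm and gives it a random label. It achieves $1/2$-approximation with $O(|E|^2)$ oracle calls, where $E$ is the ground set. The function needs to be defined only on feasible solutions. In this form the problem contains Sakaue's for every number of labels, and the ratio $1/2$ is best possible. For $k$-matroids with $k\ge3$ we obtain the ratio $4/9$. Both algorithms can be derandomized for integer-valued functions defined on all labelings.
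\end{abstract}

\section{Introduction}
For a finite set $E$, let $(k+1)^E$ denote the set of tuples $\xv=(X_1,\dots,X_k)$ of pairwise disjoint subsets of $E$, and let $[k]:=\{1,\dots,k\}$. We view $\xv$ as a vector with $\xv(e)=i$ for $e\in X_i$ and $\xv(e)=0$ outside $\supp(\xv):=X_1\cup\dots\cup X_k$. We also view it as the set of {\it pairs} $(e,\xv(e))$ with $e\in\supp(\xv)$, and write $\xv\preceq\yv$ for inclusion of these sets. For $e\notin\supp(\xv)$, giving $e$ the {\it label} $i\in[k]$ produces the vector $\xv+(e,i)$, and a function $f$ then gains
\[
\Delta_{e,i}f(\xv):=f(\xv+(e,i))-f(\xv).
\]
The $k$-submodular functions of Huber and Kolmogorov~\cite{HK} are submodular functions for $k=1$ and bisubmodular functions for $k=2$. By a theorem of Ward and \v{Z}ivn\'y~\cite{WZ}, $f$ is {\it monotone $k$-submodular} exactly when
\begin{equation}\label{eq:dr}
\Delta_{e,i}f(\xv)\ge\Delta_{e,i}f(\yv)\ge0
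\qquad(\xv\preceq\yv,\ e\notin\supp(\yv),\ i\in[k]).
\end{equation}

Without constraints, such a function can be maximized within a factor $k/(2k-1)$, as shown by Iwata, Tanigawa and Yoshida~\cite{ITY}. They proved this ratio asymptotically optimal, and Chen~\cite{Chen} recently proved it optimal for each $k$. Ohsaka and Yoshida~\cite{OY} obtained $1/2$ under a bound on $|\supp(\xv)|$, and $1/3$ under bounds on the individual sizes $|X_i|$. Sakaue~\cite{Sakaue} obtained $1/2$ when $\supp(\xv)$ must be independent in a matroid, extending the theorem of Fisher, Nemhauser and Wolsey~\cite{FNW} for $k=1$. Later work on his problem has reduced the running time~\cite{Niu} and treated non-monotone functions~\cite{Aggarwal,ChenEtAl,WWY}.

In Sakaue's problem the function has $k$ labels, but the matroid is an ordinary one and does not see them. There is, however, an established notion of a matroid with $k\ge2$ labels. Following Bouchet~\cite{Bouchet97,Bouchet98}, we call $(E,\Il)$ with $\Il\subseteq(k+1)^E$ a {\it $k$-matroid}, or a {\it multimatroid}, if it has these two properties:
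\begin{description}
\item[(K1)] For every $\zv\in(k+1)^E$, the vectors $\xv\in\Il$ with $\xv\preceq\zv$ are the independent sets of a matroid on the pairs of $\zv$.
\item[(K2)] If $\xv\in\Il$ and $e\notin\supp(\xv)$, then $\xv+(e,i)\notin\Il$ for at most one $i\in[k]$.
\end{description}
The rank function of a $k$-matroid is $k$-submodular~\cite{HK}, just as that of a matroid is submodular. The following examples are standard~\cite{Bouchet87,Bouchet97}.
\begin{description}
\item[(a)] $\Bl$ is the family of bases of a matroid on $E$, and
\[
\Il:=\{(X_1,X_2)\mid X_1\subseteq B\subseteq E\setminus X_2\mbox{ for some }B\in\Bl\}.
\]
The two labels mean ``accepted'' and ``rejected'', and both may carry value.
\item[(b)] $\Il$ is defined in the same way from the feasible sets $\Bl$ of a {\it delta-matroid}. Every $2$-matroid arises in this way. For instance, $\Bl$ may consist of the vertex sets of the matchings in a graph, or of the index sets of the nonsingular principal submatrices of a symmetric matrix.
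\item[(c)] $E$ is the vertex set of a connected $4$-regular graph, and a label is one of the three ways to pair up the half-edges at a vertex. The vectors that extend to an Euler tour form a $3$-matroid.
\end{description}
This leads us to ask whether the ratio $1/2$ can still be achieved for
\begin{equation}\label{problem}
\maximize\ f(\xv)\qquad\mbox{subject to }\ \xv\in\Il,
\end{equation}
where $(E,\Il)$ is a $k$-matroid. We assume only that $f$ is defined on $\Il$, is nonnegative, and satisfies~\eqref{eq:dr} whenever $\yv+(e,i)\in\Il$. Every nonnegative monotone $k$-submodular function qualifies. The weaker assumption also makes Sakaue's problem, with any number of labels, a special case of~\eqref{problem} with $k=2$.

We know of no earlier study of problem~\eqref{problem}. The arguments of~\cite{OY,Sakaue} give the ratio $1/3$ for the algorithm that always adds a feasible pair of largest gain, because one new pair displaces at most two pairs of an optimal solution. That algorithm does no better, even for $k=2$. Indeed, let $E=\{e_1,e_2,e_3\}$, forbid $e_1$ and $e_2$ to receive different labels, and let
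\[
f(\xv)=\mathbf{1}[\xv(e_1)=2]+\mathbf{1}[\xv(e_2)=2]+\mathbf{1}[\xv(e_1)=1\mbox{ or }\xv(e_3)\neq0]+\varepsilon\mathbf{1}[\xv(e_1)=1].
\]
For small $\varepsilon>0$ the greedy value is $1+\varepsilon$ and the optimum is $3$. For ordinary submodular functions, local search improves $1/3$ to $1/2-\varepsilon$ under similar constraints~\cite{FNSW,LSV}. Those analyses use the value of the union of two solutions, which is undefined here.

We prove that a different greedy algorithm achieves $1/2$-approximation in expectation for every delta-matroid, and that this is the optimal ratio for problem~\eqref{problem} with $k=2$. For $k\ge3$ we prove the ratio $4/9$ and an upper bound of $1/2$; we do not close this gap. As in~\cite{BFNS,ITY,OY,Sakaue,WZ}, the analysis transforms an optimal solution into the output step by step, and as in~\cite{BFNS,ITY,WZ}, labels are drawn at random. The new ingredient is a joint bound on what the two labels of an element can displace. If both labels can be blocked by valuable pairs, then Bouchet's circuit orthogonality yields a single other element with two valuable labels. Choosing elements by Euclidean norm gives exactly the control needed over that element.

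Section~\ref{sec:pre} collects the properties of $k$-matroids that we use. Section~\ref{sec:two} treats delta-matroids, and Section~\ref{sec:general} treats $k\ge3$. Section~\ref{sec:det} removes the randomness, and Section~\ref{sec:con} states what remains open.

\section{Preliminaries}\label{sec:pre}
Let $n:=|E|$. We denote by $\MO$ the time for testing membership in $\Il$, and by $\EO$ the time for evaluating $f$. Subtracting $f(\zeros)\ge0$ only makes an approximation guarantee harder to meet, so we assume $f(\zeros)=0$. By {\bf (K1)}, $\Il$ is closed downward. By {\bf (K2)}, its maximal members, called {\it bases}, have support $E$. Since $f$ is monotone, some base is optimal.

The first lemma is a form of the orthogonality of circuits in a multimatroid~\cite{Bouchet97}. We include its short proof.

\begin{lem}[Bouchet]\label{lem:orth}
Let $\xv,\yv\in\Il$ and $e\notin\supp(\xv)\cup\supp(\yv)$. If $\xv+(e,i)\notin\Il$ and $\yv+(e,j)\notin\Il$ with $i\neq j$, then $\xv(g)\neq\yv(g)$ for some $g\in\supp(\xv)\cap\supp(\yv)$.
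\end{lem}
\begin{proof}
Otherwise $\xv\cup\yv$ belongs to $(k+1)^E$. Let $\zv\in\Il$ be maximal subject to $\zv\preceq\xv\cup\yv$. In the matroid on $(\xv\cup\yv)+(e,i)$, the set $\zv$ spans $\xv$, and $\xv$ spans $(e,i)$. Hence $\zv+(e,i)\notin\Il$. In the same way $\zv+(e,j)\notin\Il$, contrary to {\bf (K2)}.
\end{proof}

The following notions refer to a fixed $\sv\in\Il$, which will be the current solution of an algorithm. A pair $(e,j)$ with $e\notin\supp(\sv)$ is {\it available} if $\sv+(e,j)\in\Il$. Its {\it weight} is $w(e,j):=\Delta_{e,j}f(\sv)$, and $w(R)$ denotes the total weight of a set $R$ of available pairs. A {\it blocker} of an available pair $(e,j)$ is a vector $\dv$ whose support avoids $\supp(\sv)\cup\{e\}$ and which satisfies
\[
\sv\cup\dv\in\Il,\qquad(\sv\cup\dv)+(e,j)\notin\Il.
\]
A blocker is nonempty and consists of available pairs. We define
\[
b(e,j):=\max\Bigl\{\min_{v\in\dv}w(v)\Bigm|\dv\mbox{ is a blocker of }(e,j)\Bigr\},
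\]
with $b(e,j):=0$ if there is no blocker.

Now fix $e\notin\supp(\sv)$ as well. Let $A$ be the set of its available labels, so that $|A|\ge k-1$, and abbreviate $w_j:=w(e,j)$ and $b_j:=b(e,j)$. For $c>0$, we call a probability distribution $p$ on $A$ {\it $c$-safe} if
\begin{equation}\label{eq:safe}
(1-p_i)w_i+p_jb_j\le c\sum_{\ell\in A}p_\ell w_\ell\qquad\mbox{for all distinct }i,j\in A.
\end{equation}
This condition is vacuous when $|A|=1$. The next lemma bounds the cost of making another solution agree with a label drawn from $p$.

\begin{lem}\label{lem:exchange}
Let $\sv\preceq\ov\in\Il$. For each $j\in A$, one can find in polynomial time a set $R_j\subseteq\ov\setminus\sv$ such that $\ov_j:=(\ov\setminus R_j)\cup\{(e,j)\}$ satisfies
\begin{equation}\label{eq:exchange}
\sv+(e,j)\preceq\ov_j\in\Il,\qquad f(\ov)-f(\ov_j)\le w(R_j).
\end{equation}
Moreover, for these sets and every $c$-safe distribution $p$,
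\begin{equation}\label{eq:charge}
\sum_{j\in A}p_j\,w(R_j)\le c\sum_{j\in A}p_jw_j.
\end{equation}
\end{lem}
\begin{proof}
All pairs of $\ov\setminus\sv$ are available. Let $\ov^-$ be $\ov$ with its pair at $e$, if any, deleted. Call a label $j\in[k]$ {\it exceptional} if $\ov^-+(e,j)\notin\Il$. There is at most one such label by {\bf (K2)}, and it differs from $\ov(e)$.

If $j=\ov(e)$, let $R_j:=\emptyset$. For every other non-exceptional $j\in A$, let $R_j:=\ov\setminus\ov^-$. If $j\in A$ is exceptional, the matroid on $\ov^-+(e,j)$ has a unique circuit $C$, which can be found with $O(n)$ membership tests. The set $C\setminus(\sv+(e,j))$ is a blocker of $(e,j)$, so its lightest pair $v$ has $w(v)\le b_j$. In this case let $R_j:=(\ov\setminus\ov^-)\cup\{v\}$.

In all cases $\sv+(e,j)\preceq\ov_j\in\Il$. Deleting the pairs of $R_j$ one at a time and using~\eqref{eq:dr}, we get $f(\ov)-f(\ov\setminus R_j)\le w(R_j)$. Monotonicity gives $f(\ov_j)\ge f(\ov\setminus R_j)$, and~\eqref{eq:exchange} follows.

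If $A=\{j\}$, then $\ov(e)\in\{0,j\}$ and the unavailable label is the exceptional one. Thus $R_j=\emptyset$, and~\eqref{eq:charge} holds. If $|A|\ge2$, we can choose distinct $i,j\in A$ such that $\ov(e)\in\{0,i\}$ and no label in $A\setminus\{j\}$ is exceptional. The pair of $\ov$ at $e$ contributes at most $(1-p_i)w_i$ to the left side of~\eqref{eq:charge}, and the pair $v$ contributes at most $p_jb_j$. Hence~\eqref{eq:safe} implies~\eqref{eq:charge}.
\end{proof}

\section{Maximizing a monotone bisubmodular function with a delta-matroid constraint}\label{sec:two}
Our main result is the following. We describe the algorithm, prove its guarantee, and then show that the ratio cannot be improved.

\begin{thm}\label{thm:two}
For problem~\eqref{problem} with $k=2$, a randomized algorithm running in time $O(n^2(\MO+\EO+\log n))$ returns a base whose expected value is at least $1/2$ of the optimum.
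\end{thm}

\subsection{Euclidean greedy algorithm and its complexity analysis}
Algorithm~\ref{alg:two} labels one element in each iteration. Its inner loop computes upper bounds $\beta_1,\beta_2$ on $b_1,b_2$. It examines only the pairs heavier than $\sqrt{N/2}$. No element has two such pairs, so the search takes place in a single ordinary matroid.

\begin{algorithm}
\caption{Euclidean greedy algorithm for a delta-matroid constraint}\label{alg:two}
\begin{algorithmic}[1]
\REQUIRE a $2$-matroid $(E,\Il)$ and a function $f$ as in problem~\eqref{problem}.
\ENSURE a base $\sv$.
\STATE $\sv\gets\zeros$.
\FOR{$t=1$ to $n$}
\STATE Find all available pairs and their weights.
\IF{some $e\notin\supp(\sv)$ has only one available label $j$}
\STATE $\sv\gets\sv+(e,j)$.
\ELSE
\STATE Choose $e\notin\supp(\sv)$ maximizing $w(e,1)^2+w(e,2)^2$, and call the maximum $N$.
\STATE $H\gets\{(g,i)\mid g\notin\supp(\sv)\cup\{e\},\ w(g,i)^2>N/2\}$.
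\STATE $\xv\gets\sv$, $\beta_1\gets\sqrt{N/2}$, $\beta_2\gets\sqrt{N/2}$.
\FOR{{\bf each} $v\in H$ in nonincreasing order of weight}
\STATE If $\xv+v\in\Il$, then $\xv\gets\xv+v$.
\IF{$\xv+(e,j)\notin\Il$ for some $j\in\{1,2\}$}
\STATE $\beta_j\gets w(v)$, $\beta_{3-j}\gets\sqrt{N-w(v)^2}$, and leave the inner loop.
\ENDIF
\ENDFOR
\STATE Draw $j$ with probabilities $p_1:p_2=(w_1+\beta_2):(w_2+\beta_1)$, or uniformly if $N=0$.
\STATE $\sv\gets\sv+(e,j)$.
\ENDIF
\ENDFOR
\RETURN $\sv$.
\end{algorithmic}
\end{algorithm}

An iteration makes $O(n)$ calls to each oracle and sorts at most $n$ numbers, which gives the running time in Theorem~\ref{thm:two}. Square roots can be avoided. The analysis uses only $\beta_j\ge b_j$ and $\beta_1^2+\beta_2^2\le N$, and each $b_j$ is zero or the weight of an available pair. We may therefore round each square root down to a number of that form, by comparing squares.

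\subsection{Proof for 1/2-approximation}
We first show that every label is drawn from a $1$-safe distribution. This is automatic when only one label is available. In the next two lemmas we therefore consider an iteration in which both labels of every unlabeled element are available.

\begin{lem}\label{lem:beta}
At the end of the inner loop, $b_1\le\beta_1$, $b_2\le\beta_2$ and $\beta_1^2+\beta_2^2=N$.
\end{lem}
\begin{proof}
We begin by proving
\begin{equation}\label{eq:norm}
b_1^2+b_2^2\le N.
\end{equation}
Every weight is at most $\sqrt N$, so this holds if one of the two labels has no blocker. Otherwise, let $\dv_1,\dv_2$ be blockers attaining $b_1,b_2$. Lemma~\ref{lem:orth}, applied to $\sv\cup\dv_1$ and $\sv\cup\dv_2$, gives an element $g$ that has one label in $\dv_1$ and the other in $\dv_2$. By the choice of $e$,
\[
b_1^2+b_2^2\le w(g,\dv_1(g))^2+w(g,\dv_2(g))^2\le N.
\]

The choice of $e$ also shows that $H$ contains at most one pair at each element. Hence, for each $j$, {\bf (K1)} gives a matroid on $(\sv\cup H)+(e,j)$. In both matroids, $\xv$ is at all times independent and spans $\sv$ and all pairs scanned so far.

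Suppose that the loop is not left early. Then the final $\xv$ spans $\sv\cup H$ but neither $(e,1)$ nor $(e,2)$. Thus no blocker of either pair lies within $H$, and $b_1,b_2\le\sqrt{N/2}$.

Suppose instead that the loop is left at the pair $v$ with the label $j$. Then $\xv\setminus\sv$ is a blocker of $(e,j)$ with all weights at least $w(v)$, so $b_j\ge w(v)$. A blocker of $(e,j)$ with all weights greater than $w(v)$ would consist of pairs scanned before $v$, and the loop would have been left earlier. Therefore $b_j=w(v)=\beta_j$, and~\eqref{eq:norm} gives $b_{3-j}\le\beta_{3-j}$.

In both cases $\beta_1^2+\beta_2^2=N$ by construction.
\end{proof}

\begin{lem}\label{lem:safe2}
The distribution $(p_1,p_2)$ in Algorithm~\ref{alg:two} is $1$-safe.
\end{lem}
\begin{proof}
If $N=0$, all weights vanish and there is nothing to prove. Otherwise, put $Z:=w_1+w_2+\beta_1+\beta_2>0$. For $\{i,j\}=\{1,2\}$, Lemma~\ref{lem:beta} gives
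\[
(1-p_i)w_i+p_jb_j\le p_j(w_i+\beta_j)=\frac{(w_1+\beta_2)(w_2+\beta_1)}{Z}.
\]
The expected gain is
\[
p_1w_1+p_2w_2=\frac{w_1(w_1+\beta_2)+w_2(w_2+\beta_1)}{Z}.
\]
The second numerator minus the first equals
\[
\frac12(w_1-w_2-\beta_1+\beta_2)^2+\frac12\bigl(w_1^2+w_2^2-\beta_1^2-\beta_2^2\bigr).
\]
This is nonnegative because $\beta_1^2+\beta_2^2\le N=w_1^2+w_2^2$.
\end{proof}

It remains to sum over the iterations. We do this for general $c$, so that Section~\ref{sec:general} can use the result.

\begin{lem}\label{lem:sum}
Let $k\ge2$. Suppose that an algorithm starts from $\zeros$ and, in each of $n$ iterations, chooses an unlabeled element and draws its label from a $c$-safe distribution. Then its output $\sv$ satisfies $\Ex[f(\sv)]\ge f(\ov)/(1+c)$ for every $\ov\in\Il$.
\end{lem}
\begin{proof}
Let $\sv^{(t)}$ be the solution after $t$ iterations. We construct vectors $\ov^{(t)}$ with $\sv^{(t)}\preceq\ov^{(t)}\in\Il$, starting from $\ov^{(0)}:=\ov$. If iteration $t$ adds $(e,j)$, apply Lemma~\ref{lem:exchange} to $\sv^{(t-1)}$, $e$ and $\ov^{(t-1)}$, and let $\ov^{(t)}$ be the resulting vector $\ov_j$. Conditioned on everything before the draw of $j$, \eqref{eq:exchange} and~\eqref{eq:charge} bound the expected loss by $c$ times the expected gain. Hence
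\[
\Ex\bigl[f(\ov^{(t-1)})-f(\ov^{(t)})\bigr]\le c\,\Ex\bigl[f(\sv^{(t)})-f(\sv^{(t-1)})\bigr].
\]
Since $\supp(\sv)=E$, we have $\ov^{(n)}=\sv$. Summing over $t$ gives $f(\ov)-\Ex[f(\sv)]\le c\,\Ex[f(\sv)]$.
\end{proof}

Theorem~\ref{thm:two} follows from Lemmas~\ref{lem:safe2} and~\ref{lem:sum} with $c=1$.

\subsection{Tightness of the ratio}
Consider Sakaue's problem for a nonnegative monotone $K$-submodular function $h$ on $(K+1)^V$ and a matroid $(V,\Fl)$. Replace each element of $V$ by $K$ parallel copies. This gives a matroid on $E:=V\times[K]$ whose independent sets are exactly the vectors of $(K+1)^V$ with support in $\Fl$. Let $\Il$ be its $2$-matroid as in {\bf (a)}, and set
\[
f(X_1,X_2):=h(X_1)\qquad((X_1,X_2)\in\Il).
\]
Then $f$ satisfies~\eqref{eq:dr} on $\Il$. Solutions of either problem translate into solutions of the other with the same value, and one evaluation of $f$ is one evaluation of $h$. Thus Theorem~\ref{thm:two} covers Sakaue's problem for every $K$, and known lower bounds transfer to problem~\eqref{problem}.

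\begin{thm}\label{thm:hard}
For every fixed $k\ge2$ and $\varepsilon>0$, a randomized $(1/2+\varepsilon)$-approximation algorithm for problem~\eqref{problem} needs exponentially many evaluations of $f$.
\end{thm}
\begin{proof}
Chen~\cite[Theorem~1.1]{Chen}, sharpening~\cite{ITY}, proved the following for all fixed $K\ge2$ and $\delta>0$: a randomized $(K/(2K-1)+\delta)$-approximation for unconstrained nonnegative monotone $K$-submodular maximization needs exponentially many evaluations. For $k=2$, choose $K$ with $K/(2K-1)<1/2+\varepsilon$ and use the reduction above with $\Fl=2^V$. For $k>2$, add labels $3,\dots,k$ that affect neither feasibility nor value. This preserves {\bf (K1)}, {\bf (K2)} and~\eqref{eq:dr}.
\end{proof}

Theorem~\ref{thm:hard} relies on~\eqref{eq:dr} being required only on $\Il$. This differs from restricting only the queries: a monotone submodular function defined on all sets admits a $(1-1/\mathrm{e}-\varepsilon)$-approximation over a matroid using only queries to independent sets~\cite{PA}.

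\section{Maximizing a monotone $k$-submodular function with a $k$-matroid constraint}\label{sec:general}
With three or more labels, we obtain a ratio that does not depend on $k$.

\begin{thm}\label{thm:general}
For problem~\eqref{problem} with $k\ge3$, a randomized algorithm running in time $O(kn^2(\MO+\EO)+nk\log k)$ returns a base whose expected value is at least $4/9$ of the optimum.
\end{thm}

\subsection{Greedy algorithm and its complexity analysis}
In each iteration, find an available pair of largest weight, and let $e$ be its element. Rename the available labels of $e$ as $1,\dots,m$ so that $w_1\ge\dots\ge w_m$. Here $m\ge k-1\ge2$. If $w_2=0$, give $e$ the label $1$. Otherwise, scale all weights so that $w_1=1$, and draw the label from
\begin{equation}\label{eq:p}
p_i:=\max\Bigl\{0,\,1-\frac{a}{w_i}\Bigr\}\quad(2\le i\le m),\qquad p_1:=\frac{1-a+p_2}{2},
\end{equation}
where $p_i:=0$ if $w_i=0$. The parameter $a\in(0,w_2)$ is chosen so that $\sum_ip_i=1$. It exists because this sum is continuous in $a$, has limit at least $2$ as $a\to0$, and equals $(1-w_2)/2<1$ at $a=w_2$.

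The sum is decreasing and piecewise linear in $a$, with breakpoints among the $w_i$. Hence $a$ can be found in $O(k\log k)$ time. An iteration also makes $O(kn)$ calls to each oracle, which gives the stated running time.

\subsection{Proof for 4/9-approximation}
By Lemma~\ref{lem:sum}, it suffices to show that $p$ is $5/4$-safe. The choice of $e$ gives $b_j\le w_1$ for all $j$. If $w_2=0$, the left side of~\eqref{eq:safe} is therefore at most $w_1$, which is the gain.

Assume $w_2>0$ and $w_1=1$, and put
\[
q:=p_2,\qquad L:=a+p_1,\qquad G:=\sum_{i=1}^mp_iw_i.
\]
Since $q\le1-a$, we have $p_1\ge q\ge p_i$ for all $i\ge2$. For $i\ge2$, the left side of~\eqref{eq:safe} is at most $\min\{a,w_i\}+p_1\le L$. For $i=1$, it is at most $1-p_1+q$, which equals $L$ by~\eqref{eq:p}. So we need only prove $4L\le5G$.

If $i\ge2$ and $p_i>0$, then $w_i=a/(1-p_i)\ge a(1+p_i)$. Consequently,
\[
G\ge p_1+a(1-p_1)+aq^2=L-a(p_1-q^2).
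\]
Substituting $2p_1=1-a+q$, we obtain
\begin{align*}
2(5G-4L)&\ge2L-10a(p_1-q^2)\\
&=5a^2-(4+5q-10q^2)a+1+q\\
&=5\Bigl(a-\frac{11}{25}\Bigr)^2+10a\Bigl(q-\frac15\Bigr)^2+q(1-a)+\frac{4}{125}>0.
\end{align*}
This proves Theorem~\ref{thm:general}.

\section{Derandomization}\label{sec:det}
Sakaue's algorithm is deterministic. Ours can be made deterministic as well, at a polynomial cost, when $f$ is a monotone $k$-submodular function in the usual sense. We use the ellipsoid method to generate a short list of solutions, in the manner of Carr and Vempala~\cite{CV}.

\begin{thm}\label{thm:det}
Let $f:(k+1)^E\to\{0,1,\dots,U\}$ be monotone $k$-submodular. Then the ratios $1/2$ for $k=2$ and $4/9$ for $k\ge3$ can be achieved deterministically in time polynomial in $n$, $k$, $\log U$, $\MO$ and $\EO$.
\end{thm}
\begin{proof}
Let $c:=1$ if $k=2$, and $c:=5/4$ otherwise. Identify bases with their characteristic vectors in $\R^{E\times[k]}$, and let $P$ be their convex hull.

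We can optimize linear functions over $P$ in polynomial time. Indeed, by {\bf (K2)}, some optimal base uses only the two best labels of each element. Restricting to these labels gives a $2$-matroid, on which the delta-matroid greedy algorithm solves linear optimization exactly~\cite{Bouchet87,CK}. By~\cite[Theorems~6.4.9 and~6.5.11]{GLS}, given a rational point $y$, we can therefore in polynomial time either separate $y$ from $P$ or write it as a convex combination of bases.

A {\it run} $\sigma$ is a sequence of $n$ additions of available pairs, leading from $\zeros$ to a base $\sv_\sigma$. Let $\sv^e$ be the solution just before $e$ is labeled, and define $\ell_\sigma\in\{0,\dots,U\}^{E\times[k]}$ by
\[
\ell_\sigma(e,i):=\begin{cases}\Delta_{e,i}f(\sv^e)&\mbox{if }i\neq\sv_\sigma(e),\\0&\mbox{if }i=\sv_\sigma(e).\end{cases}
\]
Change a base $\ov$ into $\sv_\sigma$ one element at a time, in the order of the run and ignoring feasibility. By~\eqref{eq:dr}, the change at $e$ loses at most $\ell_\sigma(e,\ov(e))$. Hence
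\begin{equation}\label{eq:cert}
f(\ov)-f(\sv_\sigma)\le\langle\ell_\sigma,\ov\rangle.
\end{equation}

We claim that, given a convex combination $y=\sum_r\lambda_r\ov^r$ of bases, we can deterministically find a run with
\begin{equation}\label{eq:run}
\langle\ell_\sigma,y\rangle\le c\,f(\sv_\sigma).
\end{equation}
Choose elements as in Section~\ref{sec:two} or~\ref{sec:general}, and maintain for each $r$ the sequence of vectors constructed from $\ov^r$ in Lemma~\ref{lem:sum}. In a given iteration, let $R^r_j$ be the sets that Lemma~\ref{lem:exchange} provides for the $r$-th sequence. Averaging~\eqref{eq:charge} over $r$ shows that some available label $j$ has $\sum_r\lambda_rw(R^r_j)\le cw_j$. Choose this label.

Every pair $(e,i)\in\ov^r\setminus\sv_\sigma$ is deleted from the $r$-th sequence no later than the iteration that labels $e$. Its weight at that time is at least $\ell_\sigma(e,i)$, by~\eqref{eq:dr}. Thus $\langle\ell_\sigma,\ov^r\rangle$ is at most the total weight deleted from the $r$-th sequence. Averaging over $r$ and summing the bounds for the iterations proves~\eqref{eq:run}.

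For a set $\mathcal{S}$ of runs, define
\[
Q(\mathcal{S}):=\bigl\{y\in P\bigm|\langle\ell_\sigma,y\rangle\ge c\,f(\sv_\sigma)+\tfrac14\mbox{ for all }\sigma\in\mathcal{S}\bigr\}.
\]
These polyhedra have a common polynomial bound on their facet complexity. When $\mathcal{S}$ is the set of all runs, the procedures above separate every rational point from $Q(\mathcal{S})$. The ellipsoid method decides emptiness of a polyhedron of bounded facet complexity from a separation oracle in polynomial time~\cite[Theorem~6.4.1]{GLS}. It therefore reports emptiness after generating a set $\mathcal{S}_0$ of polynomially many runs. Every oracle answer is also valid for $Q(\mathcal{S}_0)$, so $Q(\mathcal{S}_0)$ is empty too.

In particular, an optimal base $\ov$ satisfies $\langle\ell_\sigma,\ov\rangle<c\,f(\sv_\sigma)+1/4$ for some $\sigma\in\mathcal{S}_0$. Both sides are multiples of $1/4$, so $\langle\ell_\sigma,\ov\rangle\le c\,f(\sv_\sigma)$. By~\eqref{eq:cert}, $f(\ov)\le(1+c)f(\sv_\sigma)$. We output the best of the bases $\sv_\sigma$ with $\sigma\in\mathcal{S}_0$.
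\end{proof}

\section{Conclusions}\label{sec:con}
The ratio $1/2$ for monotone $k$-submodular maximization over a matroid is a special case of a theorem on bisubmodular functions over delta-matroids. In that setting $1/2$ is the exact approximation threshold, and a randomized greedy algorithm attains it with $O(|E|^2)$ oracle calls.

Two questions remain. First, for $k\ge3$ the threshold lies between $4/9$ and $1/2$. Lemma~\ref{lem:sum} cannot give $1/2$ here, because a $1$-safe distribution need not exist. To see this, take two elements, allow at most one of them the label $1$, and give each the weights $(3,1,\dots,1)$. Then $b_1=3$, and~\eqref{eq:safe} with $c=1$ requires both $p_1\ge2/5$ and $p_1\le p_i$ for all $i\ge2$. Second, for bisubmodular functions defined on all of $3^E$, Theorem~\ref{thm:hard} does not apply, and we do not know whether $1/2$ can be exceeded.

\end{document}
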